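# When Should a Random Walk Restart? An Optimally Competitive Rule for Search with Uniform Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Avrachenkov, Ribeiro and Towsley introduced a random walk that jumps to a uniform node with probability $\alpha/(d+\alpha)$ when it is at a node of degree $d$. They chose this rule to keep the walk reversible. We show that it also solves a minimax search problem. Let a step cost $1$ and a restart cost $c$, in an undirected graph with $n$ nodes, average degree $\bar d$ and minimum degree $d_{\min}\ge1$. With $\alpha=d_{\min}/c$, the expected cost of finding any target set is at most $(1+\bar d/d_{\min})(C^*+9c)$. Here $C^*$ is the cost of the best non-adaptive pattern of restarts and branching random walks, tuned to that graph and target. The ratio is exactly optimal: for every $\kappa>1$, no rule for restarting a single walk, however adaptive, achieves a ratio below $1+\kappa$ on all graphs with $\bar d/d_{\min}\le\kappa$. On the same class, non-adaptive schedules that do not know the target lose a factor $\Omega(\log n)$.

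**Key-words:** Search, Random Walk, Restart, PageRank, Competitive Analysis, Peer-to-Peer Network

## 1 Introduction

A user looking for a file in a peer-to-peer network, or for a person in an online social network, typically has two operations available. Moving to a random neighbor is cheap, but a random walk (RW) can spend a long time far from the target. Drawing a uniform node avoids this, but requires a tracker request or many guesses in a sparse ID space. The right mixture depends on the network and on the position of the target, and the user knows neither.

PageRank [5] mixes the two operations by restarting with a fixed probability. The random walk with uniform restarts (RWuR) of Avrachenkov, Ribeiro and Towsley [4] restarts at node $v$ with probability $\alpha/(d_v+\alpha)$. Their reason for using the degree is that it makes the stationary distribution explicit, and they suggest search as a future application. A searcher, however, does not need the stationary distribution. *Is the degree a good signal for when to restart, and could some other rule make better use of what the walk has seen?*

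When the chain and the target are known, optimal restart rules are studied in [8, 11], and the best constant restart probability in [3]. Policies that use run-time observations together with a probabilistic model appear in [12]. RWuR has been used to find nodes of large degree [2]. Multiple walks are studied in [1, 9], and combinations of walks with flooding in [10].

The closest earlier result for unknown targets is due to Luby, Sinclair and Zuckerman [13]. For any Las Vegas algorithm, their universal schedule has expected cost $O(\ell\log\ell)$, where $\ell$ is the cost of the best schedule. No fixed schedule has a better bound in terms of $\ell$. Scaman [14] reduces the overhead for many run-time distributions, but it remains unbounded.

*We show that for random walk search RWuR replaces this logarithm by $1+\bar d/d_{\min}$, and that no restart policy has a smaller worst-case ratio on the graphs with $\bar d/d_{\min}\le\kappa$, for any $\kappa>1$.* The guarantee does not involve the size, maximum degree or spectral gap of the graph. It also holds against a larger benchmark than that of [13], since the competitor may branch. We know of no earlier size-independent guarantee of this kind for irregular graphs.

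### Search Cost and Competitive Ratio

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and no isolated nodes. It need not be connected. A *restart* returns a uniform node and costs $c$, a positive integer. A *step* returns a uniform neighbor of a node already obtained and costs $1$. Repeated visits are charged. For a nonempty target $S\subseteq V$, let $C_{\mathcal A}(S)$ be the expected cost paid by algorithm $\mathcal A$ until it obtains a node of $S$. We consider two kinds of algorithms.

A *restart policy* moves a single walker. It begins with a restart, and before each later operation it chooses between a step and a restart. It may use randomness, the labels and degrees of all nodes seen so far, and knowledge of $G$ up to isomorphism. It does not know $S$. The part of the walk from one restart to the next is a *tour*.

A *blind scheme* is an infinite sequence of operations, each of which is a restart or a step from the node returned by a specified earlier operation. The sequence may be random, but it is fixed before any node is drawn. The operations thus form a forest whose roots are the restarts. Examples include uniform sampling, the plain RW, PageRank, all cutoff schedules, multiple walkers, and random forwarding with any fan-out and time-to-live.

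In a *coupled* blind scheme the draws may also be dependent. We only require that, given the forest, the nodes along each path from a root form a RW with uniform start. This allows sampling without replacement and, on regular graphs, forwarding to all neighbors.

Let $C^*(S)$ be the infimum of $C_{\mathcal A}(S)$ over blind schemes, and let $C_{\rm PR}(S)\ge C^*(S)$ be the infimum over PageRank walks. Both benchmarks are tuned to $G$ and $S$. A policy is *$\rho$-competitive* on a class of graphs if, for some constant $b$,
$$C_{\mathcal A}(S)\le\rho\,C^*(S)+b$$
for all graphs in the class, all labelings and all targets.

## 2 Reducing search cost by restart

We first check that the problem cannot be solved by a good choice of damping factor or schedule. Our examples are built from *type systems*. A type system is a finite set of types $x$ with rational shares $\nu_x>0$ summing to one, positive integer relative degrees $a_x$, and a rational stochastic matrix $T$ such that $\nu_xa_xT(x,y)$ is symmetric.

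**Lemma 2.1** *Choose $k$ so that all $b_{xy}=ka_xT(x,y)$ are even integers, and $n$ so that all $\nu_xn$ are integers exceeding $k\max_xa_x$. There is a simple graph with node classes $V_x$ of sizes $\nu_xn$ in which every node of $V_x$ has $b_{xy}$ neighbors in $V_y$. It is connected if all entries of $T$ are positive.*

**Proof.** Order each class cyclically. Inside $V_x$, join each node to its $b_{xx}/2$ nearest nodes on each side. For each pair of distinct classes, join successive nodes of $V_x$ to successive intervals of length $b_{xy}$ in $V_y$. Each node of $V_y$ receives $|V_x|b_{xy}/|V_y|=b_{yx}$ edges. If $T$ is positive, each class is connected and any two classes are adjacent. □

In this graph a restart has type distribution $\nu$, and the types along a RW form a Markov chain with matrix $T$.

**Theorem 2.1** *There is an absolute constant $b_0>0$ with the following property. For every $c$ and $\kappa>1$ there are arbitrarily large graphs with $\bar d/d_{\min}\le\kappa$ on which every blind scheme $\mathcal A$, coupled or not, has a target $S$ with*
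$$C_{\mathcal A}(S)\ge b_0\log n\cdot C_{\rm PR}(S).$$

**Proof.** Let $K$ be large, $\sigma=4^{-K}$ and $\epsilon=2^{-K}$. Take layers $0,\dots,K$, where layer $i$ has share $\sigma2^{-i}$ and relative degree $4^i$. From layer $i$ the walk moves to each adjacent layer with probability $2^{-i-1}$, and otherwise stays. Split each layer into a marked fraction $\epsilon$ and an unmarked remainder, with the mark drawn independently at every step. All other nodes form one separate type of relative degree $1$.

Lemma 2.1 applies with $k=2^{K+2}$ and $n=2^{8K}$, and $\bar d/d_{\min}\le1+2^{1-K}$. For $K/2\le i\le K$, let $S_i$ be the marked part of layer $i$.

Each operation of a blind scheme returns a marked node with probability at most $2\sigma\epsilon$. The targets are disjoint, so the probability of finding $S_i$ in $t$ operations, averaged over $i$, is at most $4\sigma\epsilon t/K$. Hence $C_{\mathcal A}(S_i)\ge K/(8\sigma\epsilon)$ for some $i$.

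Now search for $S_i$ by PageRank with restart probability $2^{-i}$. A tour starts in layer $0$ with probability $\sigma$. The mean passage time of the RW from layer $j$ to layer $j+1$ is $2\sum_{l\le j}2^l<2^{j+2}$. So the RW reaches layer $i$ within $2^{i+3}$ steps with probability at least $1/2$. It then stays for $2^{i-1}$ steps with probability at least $1/2$, and these steps contain a mark with probability at least $2^{i-2}\epsilon$. The tour lasts $9\cdot2^i$ steps with probability at least $4^{-9}$.

Thus a tour succeeds with probability $\Omega(\sigma\epsilon2^i)$, and its mean cost is at most $c+2^i\le2^{i+1}$. This gives $C_{\rm PR}(S_i)=O(1/(\sigma\epsilon))$. □

So the logarithm of [13] is present even when $\bar d$ is close to $d_{\min}$. We now show that RWuR removes it. Write $C_\alpha(S)$ for the cost of RWuR with weight $\alpha$.

**Theorem 2.2** *Let $0<\underline d\le d_{\min}$, $\alpha=\underline d/c$ and $R=1+\bar d/\underline d$. For every target $S$:*

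1. *$C_\alpha(S)\le R\,(C^*(S)+9c)$;*
2. *$C_\alpha(S)\le2R\,C_{\mathcal A}(S)$ for every coupled blind scheme $\mathcal A$;*
3. *$C_\alpha(S)\le R\,C_\beta(S)$ for every $\beta>0$.*

We need some notation and two lemmas. Let $P$ be the transition matrix of the RW, and let $\langle f\rangle=\frac1n\sum_vf(v)$. Let $g(v)$ be the probability that a RWuR tour started at $v$ visits $S$. Put $\psi=1-g$ and $p=\langle g\rangle$. Then $\psi=0$ on $S$, and conditioning on the first operation gives
$$d_v\,(\psi-P\psi)(v)=\alpha g(v),\qquad v\notin S.\tag{1}$$

Let $y_v$ be the expected number of visits of a tour to $v\notin S$ before it ends or hits $S$. These numbers are the unique solution of
$$y_v=\frac1n+\sum_{u\sim v,\ u\notin S}\frac{y_u}{d_u+\alpha}.$$
By (1), $y_v=(d_v+\alpha)\psi(v)/(n\alpha)$. Each visit is followed by a step with probability $d_v/(d_v+\alpha)$, and each tour succeeds with probability $p$. Therefore
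$$C_\alpha(S)=\frac{c+\langle d\psi\rangle/\alpha}{p}\le R\,\frac cp.\tag{2}$$
The equality holds for every positive weight. It remains to show that the competitors cannot pay much less than $c/p$.

**Lemma 2.2** *In a coupled blind scheme, a tree consisting of one restart and $t$ steps hits $S$ with probability at most $(1+t/c)\,p$.*

**Proof.** Let $f_j(v)$ be the probability that the RW from $v$ first visits $S$ at time $j$, and set $e_j=\sum_vd_v\psi(v)f_j(v)$. For $j\ge1$, the function $f_j$ vanishes on $S$, and $f_{j+1}=Pf_j$ off $S$. Reversibility and (1) give
$$e_{j+1}=\sum_vd_vf_j(v)P\psi(v)\le e_j.$$
Since $\sum_{v\in V}d_v(\psi-P\psi)(v)=0$, we also have
$$e_1=\sum_{v\in S}d_vP\psi(v)=\sum_{v\notin S}d_v(\psi-P\psi)(v)\le\alpha np.$$
Hence $\langle\psi f_j\rangle\le\alpha p/\underline d=p/c$ for all $j\ge1$.

Let $h(v)$ be the probability that the tree hits $S$, given that its root is at $v$. For $v\notin S$, a union bound gives $h(v)\le\sum_xf_{|x|}(v)$, where $x$ ranges over the $t$ non-root vertices and $|x|$ is the depth. Thus
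$$h=gh+\psi h\le g+\sum_x\psi f_{|x|}$$
on all of $V$. Averaging proves the claim. □

For independent draws we need an exponential version. We use a Donsker–Varadhan change of measure [7]. A related entropy argument for tree-indexed chains appears in [6].

**Lemma 2.3** *Suppose $p<1/9$. With independent draws, a tree consisting of one restart and $t$ steps avoids $S$ with probability at least*
$$\exp\left(-\frac{(1+t/c)\,p}{1-9p}\right).$$

**Proof.** If $t\le8c$, this follows from Lemma 2.2 and the inequality $1-x\ge e^{-x/(1-x)}$. Assume $t>8c$.

Set $m=\psi\cdot P\psi$ and $Z=\langle m\rangle$. Off $S$, equation (1) and $\alpha\le d_v$ give $Pg\le2g$, so $1-m\le g+Pg\le3g$. On $S$ we have $1-m=g$. In particular $Z\ge1-3p$.

Define a second law on the positions of the tree. Draw the root from $m/(nZ)$, and draw each child from its parent by
$$Q(v,u)=P(v,u)\,\frac{\psi(u)}{P\psi(v)}.$$
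This process stays in $U=\{m>0\}$, so it avoids $S$. Let $D$ be its relative entropy with respect to the original law. By Jensen's inequality, the original tree avoids $S$ with probability at least $e^{-D}$.

The root contributes a term $D_0$ to $D$, where
$$ZD_0=\langle m\log m\rangle-Z\log Z\le\langle m(m-1)\rangle+1-Z=\langle(1-m)^2\rangle\le9\langle g^2\rangle.$$

A step from $v$ contributes $I(v)=\sum_uQ(v,u)\log\frac{\psi(u)}{P\psi(v)}\ge0$. The quantity $d_vm(v)Q(v,u)=\psi(v)\psi(u)\mathbf 1(u\sim v)$ is symmetric, so the measure $d_vm(v)$ is invariant for $Q$. The law of the root is bounded by $d_vm(v)/(\underline d\,nZ)$, and hence so is the law of every vertex of the tree. The same symmetry, followed by $\log x\le x-1$ and (1), gives
$$\sum_{v\in U}d_vm(v)I(v)=\sum_{v\in U}d_vm(v)\log\frac{\psi(v)}{P\psi(v)}\le\sum_{v\in U}d_v\psi(v)(\psi-P\psi)(v)\le\alpha n\langle g\psi\rangle.$$
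By the chain rule for relative entropy, and since $9\le1+t/c$,
$$ZD\le9\langle g^2\rangle+\frac tc\langle g\psi\rangle\le\Big(1+\frac tc\Big)p.\qquad\square$$

**Proof of Theorem 2.2.** By conditioning, we may fix the competitor's sequence of operations. Let $B_j$ be the cost of the first $j$ operations, and let $q_j$ be the probability that they all miss $S$. Then
$$C_{\mathcal A}(S)=\sum_{j\ge0}(B_{j+1}-B_j)\,q_j.$$

For part 1, suppose $p<1/9$. Multiplying Lemma 2.3 over the trees gives $q_j\ge e^{-\lambda B_j}$, where $\lambda=p/(c(1-9p))$. Hence
$$C_{\mathcal A}(S)\ge\int_0^\infty e^{-\lambda B}\,dB=\frac cp-9c.$$
The last bound is trivial when $p\ge1/9$. Now apply (2).

For part 2, summing Lemma 2.2 over the trees gives $q_j\ge1-pB_j/c$. Hence $C_{\mathcal A}(S)\ge c/(2p)$, and (2) applies again.

For part 3 it suffices to show that $C_\beta(S)\ge c/p$. Let $p_\beta$ and $\psi_\beta$ correspond to weight $\beta$, and assume $S\ne V$, the other case being trivial. If $\beta\ge\alpha$, tours are shorter, so $C_\beta(S)\ge c/p_\beta\ge c/p$.

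Now let $\beta<\alpha$, and let $\mathcal L$ be the combinatorial Laplacian. Equation (1) says that $(\mathcal L+\beta I)\psi_\beta=\beta$ off $S$. The Cauchy–Schwarz inequality for the form $\mathcal L+\beta I$ therefore yields
$$\frac{\beta p_\beta}{1-p_\beta}=\min\Big\{\tfrac1n\phi^T\mathcal L\phi+\beta\big(\langle\phi^2\rangle-1\big):\ \phi|_S=0,\ \langle\phi\rangle=1\Big\},$$
with the minimum at $\phi=\psi_\beta/(1-p_\beta)$. The right side is nondecreasing in $\beta$. By the equality in (2),
$$C_\beta(S)\ge c+\underline d\,\frac{1-p_\beta}{\beta p_\beta}\ge c+\underline d\,\frac{1-p}{\alpha p}=\frac cp.\qquad\square$$

RWuR looks only at the current degree. One might expect to do better by detecting traps from the whole history, or by learning from earlier tours. In the worst case this gains nothing.

**Theorem 2.3** *Let $c\ge1$ be an integer, $\kappa>1$, $\rho<1+\kappa$ and $b\ge0$. There is a connected graph with $\bar d/d_{\min}\le\kappa$ on which every restart policy $\mathcal A$ has a labeling and a target $S$ with*
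$$C_{\mathcal A}(S)>\rho\,C_{\rm PR}(S)+b.$$

The Appendix contains the proof. It uses three kinds of targets:

- The first is best found by restarting.
- The second is best found by walking in sparse regions.
- The third lies in a dense region that is entered from a sparse one at an unknown time scale. To find it, a policy must also walk in dense regions that look the same but contain no target.

These three needs contribute $1$, $1$ and $\kappa-1$ to the ratio. Together, Theorems 2.2 and 2.3 answer our question.

**Corollary 2.1** *For every $\kappa>1$, the smallest competitive ratio of a restart policy on the graphs with $\bar d/d_{\min}\le\kappa$ is exactly $1+\kappa$. It is attained by RWuR with $\alpha=d_{\min}/c$.*

## 3 Numerical Illustration

The table evaluates the guarantee of Theorem 2.2 for some networks without isolated nodes. The entries are proved bounds, not simulation results.

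| Network | $\alpha$ | Ratio $R$ is at most |
|---|---|---|
| $d$-regular overlay | $d/c$ | 2 |
| Barabási–Albert graph, $d_{\min}=m$, $\bar d\le2m$ | $m/c$ | 3 |
| Forest | $1/c$ | 3 |
| Planar graph | $1/c$ | 7 |
| Livejournal, with $\bar d=14.6$ as reported in [4] | $1/c$ | 15.6 |

The weight $\alpha=1/c$ requires no knowledge of the network and always gives ratio $1+\bar d$. For the restart cost $c=10$ used in [4], this is $\alpha=0.1$.

## 4 Conclusions and Future Work

The degree-dependent restart rule of [4] is minimax optimal for search among single-walker restart policies, on each class $\bar d/d_{\min}\le\kappa$ with $\kappa>1$. On such a class no blind scheme improves on it by more than a constant factor, even if the scheme branches and is tuned to the target.

Three questions remain open:

- The graph of Theorem 2.3 is extremely large, and we have not determined the optimal ratio as a joint function of $\kappa$ and $n$.
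- Theorem 2.3 does not cover adaptive algorithms that return to earlier nodes and branch.
- Our benchmark does not include non-backtracking forwarding or the suppression of duplicate messages.

## Appendix: Proof of Theorem 2.3

We may assume $\rho>0$. Fix a rational $\kappa_0\in(1,\kappa)$ with $1+\kappa_0>\rho$, and let $M$ be a large integer. All $o(1)$ terms refer to $M\to\infty$ and depend only on $c$ and $\kappa_0$. In Steps 1–4 policies see degrees only, so their costs are determined by the type system.

**Step 1: the construction.** Each type carries a *letter*, low or high, with relative degree $1$ or $M$ respectively. We use two letter distributions, written in the order (low, high):
$$q_1=\frac{(M,1)}{M+1}\quad\text{(sparse)},\qquad q_2=\frac{(1,M)}{M+1}\quad\text{(dense)}.$$
A *block* is a reversible chain on types. If its stationary distribution is $\pi$, the shares inside it are taken proportional to $\pi_x/a_x$. Any disjoint union of blocks, with rational total shares, is then a type system.

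For $\mu=1,2$, the block $F_\mu$ draws an independent letter from $q_\mu$ at every step. A uniform node of $F_1$ has letter distribution $(M^2,1)/(M^2+1)$, and a uniform node of $F_2$ has letter distribution $(1/2,1/2)$. Their mean relative degrees are $1+o(1)$ and $(M+1)/2$.

Set $K=M^4$ and $s_1=1$. For $1\le i\le K$ define recursively
$$u_i=Ks_iM^{s_i+1},\qquad\gamma_i=\frac1{Ks_iu_i},\qquad s_{i+1}=\frac K{\gamma_i}.$$
We use blocks $H_{-1},H_0,\dots,H_K$ containing marked nodes, each with an associated rate $\lambda_i$.

- $H_{-1}$ has a single type, which is low and marked. Put $\lambda_{-1}=1/c$.
- $H_0$ is a copy of $F_1$ whose high nodes are marked. Put $\lambda_0=1/(M+1)$.
- For $i\ge1$, a type of $H_i$ consists of a mode $\mu\in\{1,2\}$, a letter and a mark. At each step, with probability $\gamma_i$ the mode is *redrawn*, becoming $2$ with probability $1/M$ and $1$ otherwise. The letter is then drawn from $q_\mu$. In mode $2$ the node is independently marked with probability $\gamma_i/M$, and in mode $1$ it is unmarked. Put $\lambda_i=\gamma_i/M^2$.

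For $i\ge1$, the block $H_i$ is reversible because its mode chain is. A uniform node of $H_i$ has mode $2$ with probability $(2+o(1))/M^2$. Given the initial mode $\mu$, the letters before the first redraw are distributed as in $F_\mu$.

Define $\eta$ by $\eta\sum_i\lambda_i^{-1}=M^{-2}$. The type system consists of:

- $M$ equal copies of each $H_i$, with total share $\eta/\lambda_i$;
- the block $F_2$, with share $\nu_2=2(\kappa_0-1)/M$;
- the block $F_1$, with the remaining share $\nu_1=1-o(1)$.

Then $\bar d/d_{\min}=\kappa_0+o(1)<\kappa$. The target $S_i$ is the set of marked nodes in the first copy of $H_i$.

**Step 2: PageRank.** With restart probability $\theta$, a tour has mean cost $c-1+1/\theta$. We claim that for each $i$, some $\theta$ makes a tour started in $H_i$ see a mark with probability at least $(1-o(1))\lambda_i(c-1+1/\theta)$.

For $i=-1$, take $\theta=1$. For $i=0$, take $\theta=M^{-1/2}$. The probability is then at least
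$$\frac{(1-\theta)\lambda_0}{\theta+(1-\theta)\lambda_0}=(1-o(1))\frac{\lambda_0}\theta.$$

For $i\ge1$, take $\theta=\gamma_i/M$. The tour contains a redraw with probability $1-o(1)$. From that node on the types are stationary, so the expected number of marks from then on is $\lambda_i/\theta$. After any marked node, the expected number of further marks is at most
$$\sum_{j\ge1}(1-\theta)^j\Big((1-\gamma_i)^j+\frac1M\Big)\frac{\gamma_i}M\le\frac2M.$$
So each mark is the last one with conditional probability at least $1-2/M$. Counting last marks proves the claim.

A tour starts in the first copy of $H_i$ with probability $\eta/(M\lambda_i)$. By Wald's identity,
$$C_{\rm PR}(S_i)\le(1+o(1))\,M/\eta\qquad\text{for all }i.\tag{3}$$

**Step 3: one tour of an arbitrary policy.** Consider a tour that is ended by a deterministic rule reading its letters. Number its nodes $0,\dots,N-1$, so that the event $\{N>j\}$ depends only on letters $0,\dots,j-1$. Let $L_\mu$ be the mean of $N$ in $F_\mu$, and assume $L=L_1+L_2<\infty$. Let $h_i$ be the probability that the tour sees a mark when started in $H_i$.

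Clearly $h_{-1}/\lambda_{-1}=c$. Since each letter in $H_0$ is independent of the earlier ones,
$$h_0\le\frac1{M^2+1}+\lambda_0(L_1-1).$$

Now let $i\ge1$. Extend the type sequence beyond the end of the tour, and let $J\ge1$ be the index of the first redraw. The probability of seeing a mark before $J$ is at most
$$\frac{2+o(1)}{M^2}\cdot\frac{\gamma_i}M\,L_2.$$

Seeing a mark at or after $J$ requires $N>J$. Put $A(j)=\mathbb P_{F_1}(N>j)+\mathbb P_{F_2}(N>j)$, so that $\sum_{j\ge0}A(j)=L$ and $A(j)\le L/j$. There are three cases.

*(a) $s_i<J\le s_{i+1}$.* This contributes at most $\gamma_i\Delta_i$, where $\Delta_i=\sum_{s_i<j\le s_{i+1}}A(j)$.

*(b) $J>s_{i+1}$.* This contributes at most $A(s_{i+1})\le\gamma_iL/K$.

*(c) $J=j\le s_i$.* Condition on $j$ and on the modes $\mu,\mu'$ before and after the redraw. A mark or a second redraw occurs among nodes $j,\dots,u_i-1$ with probability at most $2u_i\gamma_i$. Otherwise, seeing a mark at or after $J$ requires $N>u_i$.

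Given no second redraw among these nodes, the law of the first $u_i$ letters differs from that in $F_{\mu'}$ only in the first $j$ positions. The likelihood ratio is at most $M^2$ for the initial letter and at most $M$ for each of the others. So $N>u_i$ has conditional probability at most $M^{s_i+1}L/u_i=L/(Ks_i)$. Summing over $j$ and using $L\ge2$, case (c) contributes at most
$$\gamma_is_i\Big(2u_i\gamma_i+\frac L{Ks_i}\Big)\le\frac{2\gamma_iL}K.$$

The intervals in (a) are disjoint, so $\sum_i\Delta_i\le L$. Dividing by $\lambda_i$ and averaging gives
$$\frac1K\sum_{i=1}^K\frac{h_i}{\lambda_i}\le\frac{2+o(1)}M\,L_2+\frac{4L}{M^2}.$$

Define probability weights
$$w_{-1}=w_0=\frac1{1+\kappa_0},\qquad w_i=\frac{\kappa_0-1}{K(1+\kappa_0)}\quad(i\ge1),$$
and let $\Gamma=c+\nu_1(L_1-1)+\nu_2(L_2-1)$. We have $\Gamma\ge\max(1,\ \nu_1L_1+\nu_2L_2)$, so all the error terms above are $o(\Gamma)$. The three estimates therefore combine to
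$$\sum_iw_i\frac{h_i}{\lambda_i}\le\frac{1+o(1)}{1+\kappa_0}\,\Gamma.\tag{4}$$

**Step 4: all tours.** We show that every policy that sees degrees only satisfies
$$\sum_iw_i\,C_{\mathcal A}(S_i)\ge(1-o(1))(1+\kappa_0)\,M/\eta.\tag{5}$$
We may fix its random bits and assume that the left side is finite.

Run the policy with no target. Let $\mathcal F_r$ record the types seen in the first $r$ tours, without recording which copy of a block was used. Let $Z_{i,r}$ count those tours that saw a mark in a copy of $H_i$. The copy numbers are uniform, mutually independent and independent of $\mathcal F_r$. So, given $\mathcal F_r$, the first $r$ tours miss $S_i$ with probability $(1-1/M)^{Z_{i,r}}>0$. As the costs are finite, every tour is therefore almost surely finite.

Given $\mathcal F_{r-1}$, tour $r$ follows a rule as in Step 3. Let $\Gamma_r$ be its value of $\Gamma$. A search that is still running pays for the restart, and pays for the whole tour if it starts in $F_1$ or $F_2$. Hence
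$$C_{\mathcal A}(S_i)\ge\sum_{r\ge1}\mathbb E\big[(1-1/M)^{Z_{i,r-1}}\,\Gamma_r\big].$$
Put $Y_r=(1-1/M)^{\sum_iw_iZ_{i,r}}$. By convexity,
$$\sum_iw_i\,C_{\mathcal A}(S_i)\ge\sum_{r\ge1}\mathbb E[Y_{r-1}\Gamma_r].$$
In particular, each $\Gamma_r$ is almost surely finite and $\mathbb EY_r\to0$.

Using $1-(1-1/M)^x\le x/(M-1)$ and (4), we obtain
$$\mathbb E[Y_{r-1}-Y_r\mid\mathcal F_{r-1}]\le\frac{Y_{r-1}}{M-1}\sum_iw_i\frac\eta{\lambda_i}h_i\le\frac{(1+o(1))\,\eta}{(1+\kappa_0)M}\,Y_{r-1}\Gamma_r,$$
where the $h_i$ refer to the rule of tour $r$. The expectations of the left sides sum to $1$, which proves (5).

**Step 5: connectivity and labels.** Let $\Lambda$ denote the right side of (5). By (3), and since $M/\eta\to\infty$, we can fix $M$ so that
$$\Lambda>\rho\max_iC_{\rm PR}(S_i)+b.\tag{6}$$

For a small rational $\xi>0$, replace $T(x,y)$ by $(1-\xi)T(x,y)+\xi\pi_y$, where $\pi_y\propto\nu_ya_y$ is a probability distribution on all types. This is a type system with the same shares and degrees. Lemma 2.1 realizes it as a connected graph whose minimum degree $k$ is as large as we wish. Label the nodes by a uniformly random permutation.

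Let $\mathcal A$ be any restart policy for this graph, and let $\bar C_{\mathcal A}$ be its cost averaged over labelings. Define a policy $\mathcal A'$ for the unperturbed system, which sees degrees only, as follows. For $B$ operations it simulates $\mathcal A$, supplying distinct uniformly random labels. After that it always restarts.

The two runs can be coupled to agree during the first $B$ operations unless a perturbed transition occurs or a node is revisited. This has probability at most $\varepsilon=B\xi+B^2/k$. Let $W=\max_icn/|S_i|$, which depends on neither $\xi$ nor $k$. Restarts alone find each target at expected cost at most $W$, so Markov's inequality gives
$$C_{\mathcal A'}(S_i)\le\Big(1+\frac WB\Big)\bar C_{\mathcal A}(S_i)+\varepsilon\,(cB+W).$$
By (5),
$$\max_i\bar C_{\mathcal A}(S_i)\ge\frac{\Lambda-\varepsilon(cB+W)}{1+W/B}.$$

Choose $B$ large, and then $\xi$ small and $k$ large. The right side is then arbitrarily close to $\Lambda$, uniformly in $\mathcal A$. For each fixed restart probability, the cost of PageRank depends only on the type system and is continuous at $\xi=0$. The strict inequality (6) therefore gives $\bar C_{\mathcal A}(S_i)>\rho\,C_{\rm PR}(S_i)+b$ on the connected graph, for some $i$. Some labeling has cost at least the average, which completes the proof. □
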